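# A Short Proof of the Compact Formulations for Stochastic Dominance Between Finite Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

For real random variables with finite distributions, Luedtke gave compact linear formulations of second-order stochastic dominance and a compact integer formulation of first-order dominance. He showed that the linear relaxation of the latter describes second-order dominance exactly. The difficult step in his argument is quoted from Strassen's coupling theorem. We prove that step by a short induction on the number of values of the reference variable. We round the dominating variable at random to those values, subtract as much of the rounded distribution from the reference distribution as possible, and delete a value whose probability has dropped to zero. The proof uses no duality, separation or compactness, and all four of Luedtke's formulation theorems are then obtained in a few lines each.

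**Keywords:** Stochastic Dominance Constraints, Strassen's Theorem, Linear Relaxation, Randomized Rounding

## 1 Introduction

A stochastic dominance constraint asks that the random outcome $W$ of a decision compare favorably with a benchmark $Y$. Write $t^+=\max\{t,0\}$. First-order dominance, $W\succeq_{(1)}Y$, means that

$$\mathbb P\{W\le\eta\}\le\mathbb P\{Y\le\eta\}\qquad\forall\eta\in\mathbb R, \tag{1}$$

and second-order dominance, $W\succeq_{(2)}Y$, means that

$$\mathbb E[(\eta-W)^+]\le\mathbb E[(\eta-Y)^+]\qquad\forall\eta\in\mathbb R. \tag{2}$$

Optimization under such constraints was introduced by Dentcheva and Ruszczyński [7].

Suppose that $W$ is described by $N$ scenarios and that $Y$ has $D$ possible values. Luedtke [12] expressed each of (1) and (2) with $O(N+D)$ linear constraints on a nonnegative $N\times D$ matrix, which is binary in the first case and continuous in the second. He also proved that dropping integrality from his formulation of (1) gives an exact formulation of (2). The depth of these results lies in one implication: if (2) holds, then $W$ and $Y$ can be coupled so that $\mathbb E[Y\mid W]\le W$. In [12] this is obtained by citing Strassen's theorem [16].

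The purpose of this paper is to prove these results from the definitions, as simply as we can. Throughout, both distributions are finite and on the real line, and every scenario has positive probability. The contributions are as follows.

1. We construct the coupling by an induction on $D$ in which $W$ never changes and the induction hypothesis is preserved by one linear identity. This proves Theorem 3 of [12]. The reduction of (2) to finitely many inequalities, which [12] also quotes, comes out of the same proof.
2. We deduce the second linear formulation and the exactness of the relaxation (Theorems 4 and 6 of [12]). For completeness we include the integer formulation (Theorem 5 of [12]). The probabilities may be unequal and $N$ may differ from $D$.

The theorems are known, and our contribution is the proof of the coupling step. No outside result is used in any proof.

Section 2 recalls the formulations and discusses earlier proofs. Section 3 contains the induction, and Section 4 treats first-order dominance and its relaxation. An example is worked out in Section 5, and Section 6 concludes.

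## 2 Review of Existing Formulations and Proofs

Let $\mathcal N=\{1,\dots,N\}$ and $\mathcal D=\{1,\dots,D\}$. In scenario $i\in\mathcal N$, which has probability $p_i>0$, the variable $W$ equals $w_i$. The $w_i$ need not be sorted or distinct. The variable $Y$ takes the *levels* $y_1<\dots<y_D$ with probabilities $q_1,\dots,q_D\ge0$.

Call a matrix $\pi\in\mathbb R_+^{N\times D}$ *admissible* if

$$\sum_{j\in\mathcal D}y_j\pi_{ij}\le w_i\quad\text{and}\quad\sum_{j\in\mathcal D}\pi_{ij}=1\qquad i\in\mathcal N. \tag{3}$$

The admissible matrices form a convex set. Each of them determines a probability vector $v=v(\pi)$ on the levels, given by $v_j=\sum_i p_i\pi_{ij}$. The formulations of [12] combine (3) with one of the conditions

$$v_k=q_k\qquad k\in\mathcal D, \tag{4}$$

$$\sum_{j<k}(y_k-y_j)v_j\le\sum_{j<k}(y_k-y_j)q_j\qquad k=2,\dots,D, \tag{5}$$

$$\sum_{j<k}v_j\le\sum_{j<k}q_j\qquad k=2,\dots,D. \tag{6}$$

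These are conditions (13), (15) and (20) of [12]. For equally likely outcomes and $N=D$, formulations of this kind appear in Kuosmanen [11]. The assumption $p_i>0$ is implicit in [12] and is necessary: a scenario with $p_i=0$ and $w_i<y_1$ has no effect on dominance but makes (3) infeasible.

The existence of an admissible matrix satisfying (4) goes back, for equal probabilities and equal means, to Hardy, Littlewood and Pólya [9]. The short proofs that we know are of three kinds.

**Duality.** Armbruster [1] applies Farkas' lemma and assembles a concave utility function from the dual multipliers. This is the shortest earlier proof we know. It rests on Farkas' lemma, and it starts from the utility-function definition of dominance. To start from (2), one must also decompose the utility function into the functions $t\mapsto-(\eta-t)^+$.

**Optimization over couplings.** Gozlan and Juillet [8, Theorem 3.2] take a coupling that minimizes the mean square of $\mathbb E[Y\mid W]-W$ and analyze it by exchanging mass between pairs of points. Even for finite distributions, this needs the existence of a minimizer and a perturbation argument.

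**Stepwise construction.** The coupling can be built piece by piece [2, 3, 4, 15], and the work then lies in showing that the order survives each step. The closest such construction to ours is that of Bäuerle and Schmithals [2], for equal means. They split one atom at a time between its two neighboring levels, reduce both distributions, and check by cases that the remainders are still ordered at every real threshold.

Our ingredients are classical. Splitting a point between two neighbors while preserving its mean is the balayage step of Chacon and Walsh [6] and the splitting operator of Pagès and Wilbertz [14]. Subtracting the largest possible multiple of a simple object, so that the support shrinks, is the familiar way to prove Birkhoff's theorem [5]. The role of such splittings as extreme mean-preserving spreads is known from Kleiner, Moldovanu and Strack [10], and Yang and Yang [17] derive Strassen's theorem from duality and the Krein–Milman theorem.

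The simplification comes from two choices, which we have not seen combined elsewhere. We round all scenarios at once, so that $W$ stays fixed. We also keep track of (2) only at the levels that remain, where rounding preserves the expected shortfall exactly. As a result, the dominance check at each step takes one line.

## 3 A Short Proof for Second-Order Stochastic Dominance

For a probability vector $u$ on the levels, define the shortfall functions

$$S_W(\eta)=\sum_{i\in\mathcal N}p_i(\eta-w_i)^+,\qquad S_u(\eta)=\sum_{j\in\mathcal D}u_j(\eta-y_j)^+.$$

Then (2) says that $S_W\le S_q$, and $S_u$ is linear in $u$.

If $\pi$ is admissible, then $\eta-w_i\le\sum_j\pi_{ij}(\eta-y_j)\le\sum_j\pi_{ij}(\eta-y_j)^+$. The last sum is nonnegative, so it is at least $(\eta-w_i)^+$. Averaging over $i$ gives

$$S_W(\eta)\le S_{v(\pi)}(\eta)\qquad\forall\eta\in\mathbb R. \tag{7}$$

**Theorem 1.** *Let $W$ and $Y$ have finite distributions as in Section 2, with all $p_i>0$. The following are equivalent:*

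*(a) $W\succeq_{(2)}Y$;*

*(b) $S_W(y_k)\le S_q(y_k)$ for all $k\in\mathcal D$;*

*(c) some admissible $\pi$ satisfies $v(\pi)=q$.*

*Proof.* Statement (b) is a special case of (a), and (c) implies (a) by (7). We show that (b) implies (c) by induction on $D$.

*Round.* Since $S_W(y_1)\le S_q(y_1)=0$, every $w_i$ is at least $y_1$. Define an admissible matrix $\lambda$ as follows. If $y_j\le w_i<y_{j+1}$, row $i$ is the distribution on $\{y_j,y_{j+1}\}$ with mean $w_i$. If $w_i\ge y_D$, row $i$ is the point mass at $y_D$. Put $r=v(\lambda)$. Each function $t\mapsto(y_k-t)^+$ is affine between consecutive levels and zero on $[y_D,\infty)$, so rounding does not change its expectation:

$$S_r(y_k)=S_W(y_k)\qquad k\in\mathcal D. \tag{8}$$

If $r=q$, as is always the case when $D=1$, take $\pi=\lambda$.

*Subtract.* Otherwise $r_j>q_j$ for some $j$, and so $\theta=\min\{q_j/r_j:r_j>0\}$ lies in $[0,1)$. Then

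$$q'=\frac{q-\theta r}{1-\theta}$$

is a probability vector that vanishes at an index $\ell$ attaining the minimum. By (8) and (b),

$$S_{q'}(y_k)=\frac{S_q(y_k)-\theta S_W(y_k)}{1-\theta}\ge S_W(y_k)\qquad k\in\mathcal D.$$

Hence (b) holds for $W$ and $q'$ on the $D-1$ levels other than $y_\ell$. By induction there is an admissible $\pi'$, with column $\ell$ set to zero, such that $v(\pi')=q'$. The matrix $\pi=\theta\lambda+(1-\theta)\pi'$ is admissible, and $v(\pi)=\theta r+(1-\theta)q'=q$. $\square$

The equivalence of (a) and (c) is Theorem 3 of [12]. The equivalence of (a) and (b) is the second-order part of Lemma 1 of [12], for which no separate argument is now needed. The next result is Theorem 4 of [12].

**Theorem 2.** *Under the assumptions of Theorem 1, $W\succeq_{(2)}Y$ if and only if some admissible $\pi$ satisfies (5).*

*Proof.* If $W\succeq_{(2)}Y$, the matrix from Theorem 1(c) satisfies (5) with equality. Conversely, (5) says that $S_v(y_k)\le S_q(y_k)$ for $k\ge2$, and both sides are zero for $k=1$. Together with (7), this gives statement (b) of Theorem 1. $\square$

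## 4 First-Order Stochastic Dominance and Its Relaxation

For first-order dominance it is enough to round down. The following is Theorem 5 of [12]. Its proof was already elementary, and we use the same construction.

**Theorem 3.** *Under the assumptions of Theorem 1, $W\succeq_{(1)}Y$ if and only if some admissible $\pi\in\{0,1\}^{N\times D}$ satisfies (6).*

*Proof.* Suppose that (1) holds. Taking $\eta$ just below $y_k$ gives $\mathbb P\{W<y_k\}\le\sum_{j<k}q_j$ for each $k\in\mathcal D$. The case $k=1$ shows that every $w_i$ is at least $y_1$. Put the 1 of row $i$ at the largest level not exceeding $w_i$. This matrix is admissible and has $\sum_{j<k}v_j=\mathbb P\{W<y_k\}$, so (6) holds.

Conversely, a binary admissible matrix assigns to each scenario $i$ a level that is at most $w_i$. If it satisfies (6), then for every $\eta$,

$$\mathbb P\{W\le\eta\}\le\sum_{j:\,y_j\le\eta}v_j\le\sum_{j:\,y_j\le\eta}q_j=\mathbb P\{Y\le\eta\}.$$

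The middle inequality is an instance of (6), unless the sums are empty or run over all of $\mathcal D$, in which case it is an equality. $\square$

We now drop integrality and obtain Theorem 6 of [12].

**Theorem 4.** *Under the assumptions of Theorem 1, $W\succeq_{(2)}Y$ if and only if some admissible $\pi$ satisfies (6). Thus the linear relaxation of the formulation in Theorem 3 describes second-order dominance exactly.*

*Proof.* If $W\succeq_{(2)}Y$, the matrix from Theorem 1(c) satisfies (6) with equality. Conversely, for any vector $u$,

$$\sum_{j<k}(y_k-y_j)u_j=\sum_{l=2}^k(y_l-y_{l-1})\sum_{j<l}u_j.$$

The factors $y_l-y_{l-1}$ are positive, so (6) implies (5), and Theorem 2 applies. $\square$

In an optimization model, the outcome of decision $x$ in scenario $i$ is $w_i=g(x,\xi^i)$. Theorems 1–4 apply to each $x$ separately. They therefore establish the formulations cSSD1, cSSD2 and cFSD of [12], and the exactness of the relaxation of cFSD, with no assumption on $g$, the objective or the set of decisions. As observed in [12], that relaxation gives the same bound as the second-order relaxation studied in [13].

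## 5 An Illustrative Example

Let $W$ be uniform on $\{1,3\}$ and let $Y$ be uniform on $\{0,2,4\}$. At the three levels, $S_W$ equals $0,\tfrac12,2$ and $S_q$ equals $0,\tfrac23,2$, so statement (b) holds. First-order dominance fails at $\eta=1$.

Rounding $W$ to $\{0,2,4\}$ gives $r=(\tfrac14,\tfrac12,\tfrac14)$. This violates (6) at $k=3$, so the first rounding alone does not suffice for Theorem 4. The subtraction step gives $\theta=\tfrac23$ and $q'=(\tfrac12,0,\tfrac12)$. Rounding $W$ to the remaining levels $\{0,4\}$ produces exactly $q'$, and the construction stops with

$$\pi=\frac23\begin{pmatrix}\frac12&\frac12&0\\[2pt]0&\frac12&\frac12\end{pmatrix}+\frac13\begin{pmatrix}\frac34&0&\frac14\\[2pt]\frac14&0&\frac34\end{pmatrix}=\frac1{12}\begin{pmatrix}7&4&1\\1&4&7\end{pmatrix}.$$

The rows have means $1$ and $3$, and their average is $q$.

## 6 Concluding Remarks

Unwinding the induction shows that the matrix in Theorem 1(c) can be taken to be a convex combination of at most $D$ roundings of $W$, to nested sets of levels. Only arithmetic operations and comparisons are used, so rational data give a rational matrix. If $\mathbb E[W]=\mathbb E[Y]$, the nonnegative slacks in (3) average to zero and therefore all vanish, which gives the martingale form of Strassen's theorem for finite distributions on the line.

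The argument relies on the levels being finite in number and linearly ordered. It does not replace the proofs that cover general distributions or random vectors, such as [16]. Those extensions are not needed for the results of [12].
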